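# The Sharp Acceleration Limit 3/2 for the Semi-Accelerated Gauss-Seidel Procedure on Random Walks with Controlled Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-accelerated Gauss-Seidel procedure of Kushner and Kleinman extrapolates by a factor $\omega$ after each cycle. For nearest neighbor walks with a bounded controlled drift on a sufficiently fine grid, it is shown to converge for $1\le\omega<3/2$, in every dimension and for every ordering. The constant cannot be increased. For each $\omega\in(3/2,2)$ there is a naturally ordered one dimensional problem, with an exponentially weak control at two states, for which the linear iteration of every fixed control converges. Yet the procedure, started at zero, always has relative error at least one half, and overshoots by an exponential amount infinitely often. This disproves a conjecture and an upper bound in their report.

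## 1. Introduction

Consider a controlled Markov chain on the states $0,1,\dots,N$, stopped at the target $0$. Using the control $\alpha$ at state $i$ costs $k(i,\alpha)$ and leads to $j$ with probability $p_{ij}(\alpha)$. We treat chains which approximate a Wiener process with controlled drift.

**(A1)** The control ranges over a compact set, on which $k$ and $p_{ij}$ are continuous.

**(A2)** The states $1,\dots,N$ are points of $h\mathbb Z^d\cap[0,1]^d$, numbered in any order. From $x$ the chain moves to $x\pm he_r$ with probability $(1\pm hF_r(x,\alpha))/2d$, where $|F_r|\le B$ and $Bh\le1/2$. A move out of the set is a move to the target.

A Gauss-Seidel cycle $y=G(v)$ is defined by

$$y_i=\min_\alpha\Big[\sum_{1\le j<i}p_{ij}(\alpha)y_j+\sum_{j\ge i}p_{ij}(\alpha)v_j+k(i,\alpha)\Big].\tag{1}$$

Its iterates converge to the least cost $V$ [2]. The semi-accelerated Gauss-Seidel procedure (SAGS) of Kushner and Kleinman [1], with a scalar factor, is

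$$y^n=G(v^n),\qquad v^{n+1}=v^n+\omega(y^n-v^n).\tag{2}$$

For a fixed control $u$, (1) is affine with a matrix $Q(u)$, and (2) has the matrix $\tilde Q(u)=\omega Q(u)+(1-\omega)I$.

Convergence is proved in [1] under a max norm condition. On a lexicographically ordered cube, as $h\to0$, that condition becomes $\omega<4d/(4d-1)$. Theorem 1 of [1] asserts that $\limsup_n v_i^n\le V_i$ whenever $\tilde Q(\bar u)$ has spectral radius below one, $\bar u$ being optimal. Its authors conjecture that there is then convergence.

Later analyses of relaxation in dynamic programming [4], [5], [6] also use max norm estimates. Spectral results on acceleration are known for a fixed control [6], [7], and [7] notes that no analogue is known for the control problem. The divergent example in [6] is already divergent for a fixed control.

We show that the limit for the class (A1)-(A2) is $3/2$. Theorem 1 gives convergence below $3/2$ for small $h$. Theorem 2, the main result, gives a one dimensional example of failure for each $\omega\in(3/2,2)$, although every $\tilde Q(u)$ has spectral radius below one. Theorem 3 treats the usual minimum exit time problem on an interval, in the natural ordering and with $v^0=0$. There the number of cycles jumps from $O(N^2\log N)$ to at least $cN^3$ as $\omega$ passes $3/2$.

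Three ideas come from elsewhere. The energy inequality (5) is the classical argument for symmetric linear systems; see [3], and [8] for linear extrapolation. The difference between the spectrum and the pseudospectra of the Gauss-Seidel matrix is discussed in [9]. The recycling of transient growth by a weak nonlinearity is a known model for the onset of turbulence [10].

## 2. Acceleration for a Fixed Control

Let $d=1$, with consecutive grid points numbered from left to right (the natural ordering). For any $u$ the transition matrix is tridiagonal, with zero diagonal and positive adjacent entries, so its eigenvalues lie in $(-1,1)$. By Young's theory of consistent orderings [3], the eigenvalues of $Q(u)$ are their squares and zero. Hence

$$\tilde Q(u)\text{ has spectral radius below one for every }u\text{ and every }1\le\omega<2.\tag{3}$$

The proof of Theorem 1 of [1] multiplies a vector inequality by $\tilde Q(\bar u)$, which can have negative entries. Theorem 2 below shows that the assertion itself is false. What remains true, for all $\omega\ge1$, is the bound for Euler means. Put $\Lambda v^n=(1-\omega^{-1})v^n+\omega^{-1}v^{n+1}=G(v^n)$. Since $G$ is concave and monotone, induction gives

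$$\Lambda^{t+1}v^0\le G(\Lambda^tv^0)\le G^{t+1}(v^0)\to V.$$

## 3. Convergence for $\omega<3/2$

In this section $|\cdot|$ is the Euclidean norm, and the positive constants $c,C,h_0$ depend only on $\omega,d,B$.

**Theorem 1.** *Assume (A1), (A2), $1\le\omega<3/2$ and $h\le h_0$. For all costs, orderings and initial vectors,*
$$|v^n-V|\le Ch^{-2}e^{-ch^2n}|v^0-V|.$$

**Proof.** Call a matrix *admissible* if it is the transition matrix on $1,\dots,N$ for some drift with $|F_r|\le B$. Let $P$ correspond to zero drift, let $L$ be its strictly lower triangular part, and put $A=I-P$. Then $|x|_A^2=\langle x,Ax\rangle$ is $1/2d$ times the sum of squared differences along edges, with $x=0$ off the set. Thus $ch|x|\le|x|_A\le\sqrt2|x|$. For admissible $P_n$ with lower part $L_n$,
$$|(P_n-P)x|\le Ch|x|_A,\qquad |(L_n-L)x|\le Ch|x|.$$

Write $\Delta x^n=(x^{n+1}-x^n)/\omega$ and $e^n=v^n-V$. A difference of two minima lies between the differences at the two minimizers. So (1) and (2) give, for some admissible $P_n$,
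$$(I-L_n)\Delta e^n+(I-P_n)e^n=0.$$
Below, sequences vanish for large negative $n$, and $\|x\|^2=\sum_n|x^n|^2$, $\|x\|_A^2=\sum_n|x^n|_A^2$.

*(i) A monotone scheme.* A product of $t$ admissible matrices has norm at most $Ce^{-ch^2t}$. To see this, let $t\le t_0=\lceil h^{-2}\rceil$, and let $Z$ be the likelihood ratio of the corresponding walk to the driftless one. Under the latter, $EZ^2\le(1+B^2h^2)^t\le C$ and $EZ^{-1}\le(1-B^2h^2)^{-t}\le C$. The Schwarz inequality gives
$$|(P_1\cdots P_tx)_i|^2\le C\sum_j(P^t)_{ij}x_j^2 .$$
So these products are bounded. For $t=t_0$ the standard estimate $(P^{t_0})_{ij}\le Ch^d$ bounds the max norm of the image by $Ch^{d/2}|x|$. The driftless walk is absorbed by time $t_0$ with probability at least $c$. By the bound on $EZ^{-1}$, the same holds with drift. Each further $t_0$ factors therefore contract the max norm by $1-c$. Since $N\le Ch^{-d}$, the claim follows.

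Now consider
$$(\bar x^n-\bar x^{n-1})/2\omega+(I-P_n)\bar x^n=f^n .\tag{4}$$
Its one step matrix is $\sum_{j\ge0}(1-p)p^jP_n^j$, with $p=2\omega/(1+2\omega)$. Products of $t$ such matrices again have norm at most $Ce^{-ch^2t}$. Hence (4) implies $h^2\|\bar x\|\le C\|f\|$.

*(ii) Comparison without drift.* Let $\|x\|<\infty$ and put $r^n=(I-L)\Delta x^n+Ax^n$. Since $2(I-L)=I+A-(L-L^T)$,
$$\begin{aligned}|x^{n+1}|_A^2-|x^n|_A^2&=2\omega\langle\Delta x^n,r^n\rangle-\omega|\Delta x^n|^2+\omega(\omega-1)|\Delta x^n|_A^2\\&\le2\omega\langle\Delta x^n,r^n\rangle-\omega(3-2\omega)|\Delta x^n|^2.\end{aligned}\tag{5}$$
Summation gives $\|\Delta x\|\le C\|r\|$. Therefore $\|Ax\|\le C\|r\|$ and $\|x\|_A\le C\|r\|/h$.

Let $\bar x$ solve (4) with $P_n=P$ and $f=r$. Pairing with $A\bar x^n$ and summing gives $\|A\bar x\|\le\|r\|$, and so $\|\Delta\bar x\|\le C\|r\|$. The difference $\xi=x-\bar x$ satisfies
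$$(\xi^n-\xi^{n-1})/\omega+2A\xi^n=\Delta x^{n-1}-\Delta x^n-A\Delta x^n+(L-L^T)\Delta x^n .$$
Pair this with $\xi^n$ and sum. The left side is at least $2\|\xi\|_A^2$. The first three terms on the right give at most $C(\|\Delta\xi\|+\|A\xi\|)\|\Delta x\|\le C\|r\|^2$. The last gives
$$\frac1{2d}\sum_n\ \sum_{j<i\text{ adjacent}}\big[(\xi_i^n-\xi_j^n)\Delta x_j^n-\xi_j^n(\Delta x_i^n-\Delta x_j^n)\big].$$
After the second part is summed by parts in $n$, this is at most $C\|\xi\|_A\|r\|+C\|\Delta\xi\|\,\|x\|_A$. Consequently
$$\|\xi\|_A\le Ch^{-1/2}\|r\|.$$

*(iii) The estimate with drift.* Suppose $(I-L_n)\Delta x^n+(I-P_n)x^n=f^n$. Then $r^n=f^n+(L_n-L)\Delta x^n+(P_n-P)x^n$. Since $\|x\|_A^2\le C\|x\|\,\|r\|$, we get $\|r\|\le C(\|f\|+h^2\|x\|)$ for small $h$.

The sequence $\bar x$ of (ii) solves (4) with the matrices $P_n$ and the right side $f^n+(L_n-L)\Delta x^n+(P_n-P)\xi^n$. By (i) and (ii),
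$$h^2\|x\|\le h^2\|\bar x\|+Ch\|\xi\|_A\le C\|f\|+Ch^{1/2}\|r\|.$$
For small $h$ it follows that $h^2\|x\|\le C\|f\|$.

*(iv) Conclusion.* Fix $T$, and continue $e^n$ beyond $T$ using $P_n=P$. By (5) the continued sequence is square summable. Apply (iii) to $x^n=\exp(\gamma h^2\min(n,T))e^n$, with $x^n=0$ for $n<0$. Here $\|f\|\le C|e^0|+C\gamma h^2\|x\|$. For a small fixed $\gamma>0$ this gives $h^2|x^T|\le C|e^0|$. Q.E.D.

## 4. An Example for $\omega>3/2$

Take the symmetric walk on $1,\dots,N$ in the natural ordering, with $0$ and $N+1$ as the target and unit cost per step. At states $1$ and $N$ only, the controller may raise the probability of stepping to the target from $1/2$ to $1/2+\varepsilon$. The unique optimal control does so at both. This is (A2) with $h=1/(N+1)$ and $B=2\varepsilon/h$, and (3) holds.

**Theorem 2.** *Let $3/2<\omega<2$. There are positive $\gamma,\varepsilon_0,N_0$, depending only on $\omega$, such that for even $N\ge N_0$ and $e^{-\gamma N}\le\varepsilon\le\varepsilon_0$, the iterates (2) for this example, with $v^0=0$, satisfy*
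$$\max_i(V_i-v_i^n)\ge\tfrac12\max_iV_i\quad\text{for every }n,$$
$$\limsup_n\ \max_i(v_i^n-V_i)\ge e^{\gamma N}.$$

The choice $\varepsilon=e^{-\gamma N}$ shows that Theorem 1 fails for these $\omega$, however small $B>0$ is.

The proof follows a repeating sequence of events. A change of control at state $N$ starts an oscillation, which grows exponentially on its way to state $1$. The minimization there converts it into a large negative error in the slowest mode. Before that error can disappear, the control at $N$ must change again.

From now on $3/2<\omega<2$ and $N$ is large. Constants depend only on $\omega$ unless stated otherwise.

**The slowest mode.** Write (1) as
$$y_i^n=1+\tfrac12(y_{i-1}^n+v_{i+1}^n)-g_i^n,\qquad y_0^n=v_{N+1}^n=0,\tag{6}$$
where $g_i^n\ge0$ is the saving due to control. The uncontrolled cost is $W_i=i(N+1-i)$, and $0\le V\le W$. Define
$$\theta_k=\frac{k\pi}{N+1},\qquad s_k=\cos\theta_k,\qquad \mu_k=1-\omega\sin^2\theta_k,$$
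$$w_k=\frac{2\omega\sin^22\theta_k}{N+1},\qquad\sigma_k=(-1)^{k+1}s_k^{N-1}.$$
The symbols $\theta,\mu,w,\sigma$ refer to $k=1$. Thus $1-\mu\sim\omega\pi^2N^{-2}$, $w\sim8\omega\pi^2N^{-3}$ and $1-\sigma\sim\pi^2/2N$. Put
$$\chi_j=\frac w\omega s_1^{N-j}\frac{\sin j\theta}{\sin\theta},\qquad\psi_j=\chi_j-\frac{\chi_{j+1}}2=\frac{\chi_{j-1}}{2s_1^2}\ge0,\qquad m_n=\sum_{j=1}^N\psi_j(W_j-v_j^n).$$
Subtract (6) from the equation for $W$, multiply by $\chi_i$, sum, and use (2). This gives
$$m_{n+1}=\mu m_n+\omega\sum_j\chi_jg_j^n,\qquad\chi_j\ge cN^{-3}\quad(1\le j\le N).\tag{7}$$
A geometric sum gives $\sum\chi_j=w(1+s_1^{N+1})/(\omega\sin^2\theta)$. The equation for $W$ gives $m_0\sin^2\theta=\sum\chi_j$ when $v^0=0$. Hence
$$\sum_j\psi_j\sim\frac8N,\qquad m_0=\frac{\omega w(1+s_1^{N+1})}{(1-\mu)^2}\sim\frac{16N}{\pi^2}.\tag{8}$$
Equations (7) and (8) hold for any iteration of the form (6), with $N$ even or odd.

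**Reduction to two sequences.** In the example put $a_n=y_{N-1}^n$ and $b_n=v_2^n$. The only savings are
$$f_n=g_N^n=\varepsilon a_n^+,\qquad g_n=g_1^n=\varepsilon b_n^+,$$
so that
$$m_n=\mu^nm_0+w\sum_{l<n}\mu^{n-1-l}(f_l+\sigma g_l).\tag{9}$$

Use the transform $\hat x(z)=\sum_{n\ge0}x_nz^{-n}$, and put $\lambda=s^2=(z+\omega-1)/\omega$. Then (2) reads $\hat y=\lambda\hat v$. Let $\tau_n=\omega n$. Subtracting $2\tau_n$ from $v_i^n$ and $2\tau_n+2$ from $y_i^n$ removes the unit cost in (6), and replaces $f,g$ by $f+\tau$, $g+\tau+1$. Dividing the $i$th transformed unknown by $s^i$ then produces the matrix $\mathrm{tridiag}(-1,2s,-1)$. Its inverse is symmetric, with entries $U_{i-1}U_{N-j}/U_N$ for $i\le j$, where $U_j=U_j(s)$ are the Chebyshev polynomials of the second kind. We obtain
$$\begin{aligned}a&=2\tau+2-K*(f+\tau)-H*(g+\tau+1),\\ b&=2\tau-K*(g+\tau+1)-J*(f+\tau),\end{aligned}\tag{10}$$
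where $*$ is convolution and
$$\hat K=2U_{N-2}/U_N,\qquad\hat H=4s^N/U_N,\qquad\hat J=\lambda^{1-N}\hat H .$$

For even $N$ these are rational in $z$, and $K_0=J_0=0$. They have simple poles at $\mu_k$, $1\le k\le N/2$, with residues $w_k$, $\sigma_kw_k$ and $w_k/\sigma_k$ respectively. The only other pole is that of $\hat J$ at $\lambda=0$. Let $K',H',J'$ be the kernels obtained by subtracting $w\mu^{t-1}$, $\sigma w\mu^{t-1}$, $\sigma^{-1}w\mu^{t-1}$ for $t\ge1$. Put $\nu=\mu^3$.

**Lemma 1.** *We have $|K'_t|\le Ct^{-3/2}\nu^t$ for $t\ge1$, and $\sum|K_t|\le C$. For $t\ge N^2$, $|K'_t|+|H'_t|+|J'_t|\le Cw\nu^t$. For $n\ge N^2$,*
$$\begin{aligned}a_n&=W_2-m_n-(K'*f)_n-(H'*g)_n+O(N\nu^n),\\ b_n&=W_2-m_n/\sigma-(K'*g)_n-(J'*f)_n+O(N\nu^n).\end{aligned}\tag{11}$$

**Proof.** For $k\ge2$ we have $w_k\le Ck^2N^{-3}$ and $|\mu_k|\le\nu e^{-ck^2/N^2}$. The latter holds because $\sin^2\theta_k\ge(4-o(1))\sin^2\theta$ and $\mu_k\ge1-\omega$. Summing $w_k|\mu_k|^{t-1}$ gives the assertions on $K'$ and $K$.

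Let $t\ge N^2$. If $k\ge2$ and $\mu_k>\omega/2$, then $s_k^2\ge\mu_k$ gives
$$|\sigma_k|^{\pm1}\mu_k^{t-1}\le\mu_k^{t-N}\le C\nu^te^{-ck^2}.$$
These poles contribute $O(w\nu^t)$. For the remaining ones use $s_k\ge1/(N+1)$, and enclose $\lambda=0$ in the circle $|\lambda|=\frac12(N+1)^{-2}$. On this circle $|\hat J|\le N^{CN}$ and $|z|\le\omega/2$. Their total contribution is at most $N^{CN}(\omega/2)^t\le w\nu^t$.

The terms of (10) not involving $f,g$ have the transforms $\hat\tau(2\lambda-\hat K-\lambda\hat H)$ and $\hat\tau(2-\lambda\hat K-\hat J)$, where $\hat\tau=\omega z/(z-1)^2$. They describe the uncontrolled iteration, which converges by (3). So the pole $z=1$ contributes $W_{N-1}=W_2$. By (8), the pole $\mu$ contributes $-\mu^nm_0$ and $-\mu^nm_0/\sigma$. The other poles are estimated as before, with the extra factor $\hat\tau=O(N^4)$. Now (9) gives (11). Q.E.D.

**Lemma 2.** *(a) $H_t\ge-o(N^{-3})$, uniformly in $t\ge0$.*

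*(b) There are $\rho>1$, $\beta>0$ and a closed disc $D\subset\{|z|>\rho\}$, independent of $N$, such that*
$$|\hat J|\ge e^{\beta N}\text{ on }D,\qquad\sum_t|H_t|\rho^{-t}\le e^{-\beta N},\qquad|\hat J(\rho)|\le1,\qquad|J_t|\le C^N.$$

**Proof.** For $\lambda\notin[0,1]$ write $\lambda=(1+q)^2/4q$ with $|q|<1$. This applies to all $z\ne1$ with $|z|\ge1$. Put
$$\kappa=\frac{2q}{1+q},\qquad\kappa'=\frac2{1+q},$$
so that $|\kappa'|>\max(1,|\kappa|)$. The closed form of $U_N$ gives
$$\hat H=4\kappa'^{-N}\frac{1-q}{1-q^{N+1}},\qquad\hat J=4\lambda\kappa^N\frac{1-q}{1-q^{N+1}}.\tag{12}$$

(a) For $z=e^{i\xi}$ we have $q=1-2(i\xi/\omega)^{1/2}+O(\xi)$ near $\xi=0$. Hence $|q|\le e^{-c\sqrt{|\xi|}}$ and $|1-q|\le C\sqrt{|\xi|}$ for $|\xi|\le\pi$. By (12), the function $N\hat H(e^{ix/N^2})$ is bounded by $Ce^{-c\sqrt{|x|}}$ on $|x|\le\pi N^2$. It converges pointwise, and therefore in $L^1$, to
$$\frac{4\sqrt{ix/\omega}}{\sinh\sqrt{ix/\omega}}=4\prod_{k\ge1}\Big(1+\frac{ix}{\omega\pi^2k^2}\Big)^{-1}.$$
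The product is the Fourier transform of the density $p$ of a sum of independent exponential variables. Fourier inversion gives $N^3H_t-4p(t/N^2)\to0$ uniformly in $t$, and $p\ge0$.

(b) At $z=-1$ we have $\lambda=1-2/\omega\in(-1/3,0)$. This is where $\omega>3/2$ is used. It follows that $q\in(-1,-1/3)$ and $|\kappa|>1$. Choose $D$ near $-1$ and outside the unit circle, with $|\kappa|>1$ on $D$, and then choose $\rho$.

The first bound follows from (12). So does the second, by Cauchy's estimate on $|z|=\sqrt\rho$. The last two follow from $\hat J=\lambda^{1-N}\hat H$, since $\lambda>1$ at $z=\rho$, while $|\lambda|\ge2/\omega-1$ and $|\hat H|\le C$ on the unit circle. Q.E.D.

## 5. Analysis of the Nonlinear Iteration

Since $\nu\le\mu$, (9) implies
$$w\sum_{l<t}\nu^{n-l}(f_l+g_l)\le C\nu^{n-t}m_t.\tag{13}$$
We take $\varepsilon_0\le1/4$ so small that $\varepsilon_0\sum|K_t|\le1/2$ and the next lemma holds. The lemma says that the savings at one end cannot sustain themselves.

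**Lemma 3.** *Let $\varepsilon_0$ be sufficiently small, and let $(x,p)$ be $(a,f)$ or $(b,g)$. If $x_n+(K'*p)_n\le0$ for $t_1\le n\le t_2$, then*
$$|(K'*p)_n|\le C\nu^{n-t_1}m_{t_1},\qquad t_1+N^2\le n\le t_2.$$

**Proof.** Put $\Gamma_0=0$ and $\Gamma_t=t^{-3/2}\nu^t$. Then $|K'|\le C_0\Gamma$ and $\Gamma*\Gamma\le16\Gamma$. Let $p^\circ$ equal $p$ before $t_1$ and zero from $t_1$ on. The hypothesis gives $p_n\le\varepsilon C_0(\Gamma*p)_n$ on $[t_1,t_2]$. If $32\varepsilon_0C_0\le1$, induction on $n\le t_2$ yields
$$(\Gamma*p)_n\le(\Gamma*p^\circ)_n+2\varepsilon C_0(\Gamma*\Gamma*p^\circ)_n\le2(\Gamma*p^\circ)_n.$$
Since $\Gamma_t\le Cw\nu^t$ for $t\ge N^2$, (13) completes the proof. Q.E.D.

Put $t_*=\lfloor N^{3/2}\rfloor$, and in this section let $\|x\|=\sum_{0\le t<t_*}|x_t|\rho^{-t}$. Note that $\|x*x'\|\le\|x\|\,\|x'\|$.

**Lemma 4.** *Fix $C_1,\delta>0$. There is $c_1>0$ such that the following holds for large $N$. If a real sequence satisfies $\|\varphi\|\le C_1$, $\max(|\varphi_0|,|\varphi_1|)\ge\delta$ and $|\varphi_t|\le e^{\beta N}$ for $t<t_*$, then $(J*\varphi)_t\le-c_1e^{\beta N}$ for some $t<t_*$.*

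**Proof.** We may set $\varphi_t=0$ for $t\ge t_*$. Then $\hat\varphi$ is analytic and bounded by $C_1$ on $|z|>\rho$, including infinity. By Montel's theorem, $\max_D|\hat\varphi|\ge\delta'$ for some $\delta'>0$ independent of $N$. Otherwise a limit of such functions would vanish on $D$, hence identically, although one of its first two coefficients is nonzero.

Lemma 2 now gives $\sum_t|(J*\varphi)_t|\rho^{-t}\ge\delta'e^{\beta N}$. The terms with $t\ge t_*$ total at most $C^N\rho^{-t_*}=o(1)$. The same sum without absolute values is $\hat J(\rho)\hat\varphi(\rho)$, of modulus at most $C_1$. So the negative terms with $t<t_*$ total at most $-\delta'e^{\beta N}/3$. Since $\sum\rho^{-t}<\infty$, the lemma follows. Q.E.D.

**Proof of Theorem 2.** Put $\gamma=\beta/4$ and $R=e^{\gamma N}$. We shall prove that
$$m_n\ge3N/2\text{ for all }n,\qquad m_n>R\text{ infinitely often}.\tag{14}$$
By (9), $m_{n+1}\ge\mu m_n$. Also $m_{n+1}\le R$ implies $f_n+g_n\le CN^3R$.

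*(i) The first passage above $R$.* Suppose $m_n\le R$ for $n\le t_*$. By (10) and Lemma 2, $\|f\|\le\varepsilon\|a\|\le C+\|f\|/2$. Thus Lemma 4 applies to $\varphi=f+\tau$, for which $\varphi_1\ge\omega$. By (10), for some $t<t_*$,
$$g_t\ge\varepsilon b_t\ge\varepsilon(ce^{\beta N}-CN^3R).$$
This contradicts $g_t\le CN^3R$. So $m_n>R$ for some $n\le t_*$. Until then $m_n\ge\mu^{t_*}m_0\ge3N/2$, by (8) and $16/\pi^2>3/2$.

Now let $m_T>R$. It suffices to show that $m_n$ exceeds $R$ at a later time, and is at least $3N/2$ in between. For a large integer $M$, independent of $N$, put
$$T_j=T+2^jMN^2\quad(0\le j\le4),\qquad E_n=R\mu^{n-T}.$$
Then $m_n\ge E_n$ for $n\ge T$, and $E_n\ge c(M)R$ up to time $T_4+1$. We may therefore assume that $m_n\le R$ for $T<n\le T_4+1$.

For $n\ge T_{j+1}$ we have $n-T_j\ge(n-T)/2$, and so
$$CR\nu^{n-T_j}\le C\mu^{(n-T)/2}E_n\le E_n/8.\tag{15}$$
Here $M$ is chosen large in terms of the constants of Lemmas 1 and 3. By Lemma 1 we may also require that $H_t\ge\sigma w\mu^{t-1}/2$ for $t\ge MN^2$.

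*(ii) The savings at state $N$ cease.* By (9) and (11), for $T_0\le n\le T_4$,
$$a_n+(K'*f)_n=O(N)-w\sum_{l<n}\mu^{n-1-l}f_l-(H*g)_n.$$
The terms with $l<T$ contribute at most $-\mu^{n-T}(m_T-m_0)/2$. A later term can be positive only if it involves $H_{n-l}$ with $n-l<MN^2$. By Lemma 2(a) and (9), such terms total at most $o(1)m_{n+1}=o(R)$. The right side is therefore at most $-E_n/4$. Lemma 3 and (15) give $a_n<0$, and thus $f_n=0$, on $[T_1,T_4]$.

*(iii) The savings at state $1$ cease.* For $T_2\le n\le T_4$, step (ii), Lemma 1, (13) and (15) give $|(J'*f)_n|\le E_n/8$. By (11),
$$b_n+(K'*g)_n\le O(N)-E_n+E_n/8\le-E_n/4.$$
Lemma 3 and (15) give $g_n=0$ on $[T_3,T_4]$.

*(iv) The next change of control.* Let $\bar a,\bar b,\bar m$ be given by (9) and (10) with $f_l,g_l$ replaced by zero for all $l\ge T_3$. Then $\bar m_n=\mu^{n-T_3}m_{T_3}\ge E_n$ for $n\ge T_3$. For $n\ge T_4$, (11), (13) and (15) give
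$$\bar a_n=W_2-\bar m_n+\zeta_n,\qquad\bar b_n=W_2-\bar m_n/\sigma+\zeta_n',$$
$$|\zeta_n|,|\zeta'_n|\le\bar m_n\min\{1/8,\ C(\bar m_n/R)^{1/2}\}.$$
Recall that $W_2=2N-2$. While $\bar m_n\ge2W_2$, both $\bar a_n$ and $\bar b_n$ are negative. Afterwards $\zeta_n,\zeta_n'=o(1/N)$. In that range $\bar a_n\le0$ implies $\bar b_n<0$, because then $(1/\sigma-1)\bar m_n\ge c$.

Let $n_1$ be the first $n\ge T_4$ with $\bar a_n>0$. It exists, and $n_1>T_4$. Since $K_0=J_0=0$, induction in (10) shows that $f_n=g_n=0$ for $T_3\le n<n_1$. Hence $m_n=\bar m_n$ up to time $n_1$. Moreover
$$\mu W_2-o(1/N)\le m_{n_1}\le W_2+o(1/N).$$
Since $(1-\mu)W_2$ is of exact order $1/N$, it follows that for $t\ge0$
$$|\bar a_{n_1+t}|\le C(1+t)/N,\qquad\bar a_{n_1+1}\ge c/N,\qquad|\bar b_{n_1+t}|\le CN.\tag{16}$$
Also $m_n\ge3N/2$ throughout $[T,n_1+t_*]$.

*(v) The next passage above $R$.* Move the time origin to $n_1$, and let convolutions involve only the savings from then on. Thus
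$$a=\bar a-K*f-H*g,\qquad b=\bar b-K*g-J*f.$$
Suppose $m_t\le R$ for $t\le t_*$, and put $\varphi=Nf/\varepsilon=Na^+$. Then $\varphi_t\le CN^4R/\varepsilon\le e^{\beta N}$ for $t<t_*$, and $\|H*g\|=o(1/N)$. By (16),
$$\|\varphi\|\le C+\|\varphi\|/2,\qquad\varphi_1\ge c-\varphi_0/2-o(1).$$
So Lemma 4 applies. For some $t<t_*$,
$$g_t\ge\varepsilon b_t\ge c\varepsilon^2N^{-1}e^{\beta N}-CN^3R\ge cN^{-1}R^2-CN^3R.$$
This contradicts $g_t\le CN^3R$, and (14) is proved.

*(vi) The errors.* Applying (7) to the fixed point $V$ gives $\sum\psi_j(W_j-V_j)\le2w\varepsilon W_2/(1-\mu)\le C$. By (8) and (14), for all $n$,
$$\max_i(V_i-v_i^n)\ge\frac{3N/2-C}{\sum\psi_j}=\Big(\frac3{16}-o(1)\Big)N^2.$$
Since $\max V_i\le(N+1)^2/4$, this is the first assertion.

By (9) and (14), $\limsup(f_n+g_n)\ge(1-\mu)R/w\ge cNR$. Hence $\limsup\max(a_n,b_n)\ge cNR$. Here $b_n=v_2^n$, and $a_n$ is a convex combination of $v_{N-1}^n$ and $v_{N-1}^{n+1}$. This gives the second assertion. Q.E.D.

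**The ordering.** Renumber the same example so that the odd states come first. This ordering is also consistent, so the eigenvalues of every $\tilde Q(u)$ are unchanged [3]. The errors at the even states now obey $x^{n+1}=x^n-\omega(S+S_n)x^n$. Here $S$ is symmetric, $0<S\le I$, and
$$4\langle x,Sx\rangle=x_2^2+\sum_{i=2,4,\dots,N-2}(x_{i+2}-x_i)^2+2x_N^2.$$
The entries of $S_n$ are $O(\varepsilon)$ and are confined to the rows and columns $2,N-2,N$. Therefore
$$|x^{n+1}|^2\le|x^n|^2-(\omega(2-\omega)-C\varepsilon)\langle x^n,Sx^n\rangle.$$
For small $\varepsilon_0$ these errors tend to zero from every initial vector. So do the odd ones, since $|1-\omega|<1$. Thus the eigenvalues of all the $\tilde Q(u)$ together do not determine whether SAGS converges.

## 6. A Continuous Time Problem

Consider the minimum mean exit time from $(0,1)$ for a Wiener process with controlled drift $u$, $|u|\le B$. Use the chain (A2) with $h=1/(N+1)$ and the natural ordering, and measure time in units of $h^2$. Every state is now controlled, and (6) holds with
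$$g_i^n=\varepsilon|v_{i+1}^n-y_{i-1}^n|,\qquad\varepsilon=Bh/2.$$
For $1\le\omega<3/2$ and $v^0=0$, Theorem 1 gives any fixed relative accuracy at all times after $O(N^2\log N)$ cycles.

**Theorem 3.** *Let $3/2<\omega<2$ and $B>0$. There is $c=c(\omega,B)>0$ such that, for large $N$ and $v^0=0$, the iterates (2) for this problem satisfy $\max_i(V_i-v_i^n)\ge\max_iV_i$ during at least $cN^3$ consecutive cycles.*

**Proof.** Constants may now depend on $B$. Take $\rho,D,\kappa,\kappa'$ from the proof of Lemma 2, and fix $z_0\in D$. Choose $\eta>1$ smaller than $|\kappa(z_0)|$ and than the minimum of $|\kappa'|$ on $|z|=\rho$. Let $\ell=\lfloor\delta N\rfloor$, with $\delta>0$ small, and put $R=\eta^{\ell/2}$.

Suppose that $m_n\le R$ for all $n$. By (7), $|v_{i+1}^n-y_{i-1}^n|\le CN^4R$. By (6) the same bound holds for $y_i^n-y_{i-1}^n$. Hence all $y_i^n$, and by (2) all $v_i^n$, are $O(N^5R)$.

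Put $x_j=\hat v_{N+1-j}$, $p_j=\hat g_{N+1-j}$ and $r_j=z/(z-1)-p_j$. Then $x_0=0$, and (6) becomes
$$(x_{j+1}-\kappa x_j)-\kappa'(x_j-\kappa x_{j-1})=-2r_j/\lambda,\tag{17}$$
because $\kappa+\kappa'=2$ and $\kappa\kappa'=1/\lambda$. The same equation holds with $\kappa$ and $\kappa'$ exchanged.

Let $|x|_*^2=\sum_{j=1}^\ell\eta^{-2j}|x_j|^2$. Boundary terms at $j=\ell,\ell+1$ contribute $o(1)$ below, since $\eta^{-\ell}R$ is exponentially small. On $|z|=\rho$, solve (17) for $x_j-\kappa x_{j-1}$ downward from $j=\ell+1$. Since $|\kappa'|>\eta$, this sequence has norm at most $C|r|_*+o(1)$. Recover $x$ from it, upward from $x_0=0$ if $|\kappa|\le\eta$, and downward otherwise. In either case
$$|x|_*\le C\ell(1+|p|_*).$$

Let $\|\cdot\|_*$ be the root mean square of $|\cdot|_*$ on the circle. Parseval's identity and $g_i^n\le\varepsilon(|v_{i+1}^n|+|y_{i-1}^n|)$ give
$$\|p\|_*\le C\varepsilon(\|x\|_*+1)\le C\delta(1+\|p\|_*).$$
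Thus $\|p\|_*\le C\delta$ for small $\delta$, with $C$ independent of $\delta$.

At $z_0$ both $|\kappa|$ and $|\kappa'|$ exceed $\eta$. Solving the two forms of (17) downward gives two expressions for $x_1$. Their difference yields
$$\sum_{j=1}^\ell(\kappa^{-j}-\kappa'^{-j})r_j=o(1).$$
By the Schwarz inequality and $|z_0|>\rho$, the terms $p_j$ contribute at most $C\|p\|_*\le C\delta$. The remaining terms tend to $2z_0/((z_0-1)(\kappa-1))\ne0$. For small $\delta$ this is a contradiction.

Hence $m_n>R$ at some time. By (7), $m_n\ge N^2$ for the next $cN^3$ cycles. During these cycles (8) gives $\max_i(W_i-v_i^n)\ge cN^3$, while $0\le V\le W\le N^2$. Q.E.D.

Slow convergence of the control at $\omega=1.8$ and $1.9$ is reported in [1]. Theorem 3 proves an effect of this kind, although the degenerate numerical example of [1] lies outside (A2).

## Conclusions

For walks with bounded controlled drift on fine grids, SAGS converges for all $1\le\omega<3/2$. A naturally ordered one dimensional example shows that this range cannot be enlarged beyond $3/2$, even if the control is exponentially weak and every fixed control gives a convergent iteration. Three questions are not settled here: the endpoint $\omega=3/2$, sharpness for each fixed $d\ge2$, and whether the iteration of Theorem 3 ultimately converges.
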